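\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\unless}{\mathbf{unless}\,}
\newcommand{\KBB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\OB}[1]{\mathsf{OB}_{\OO,#1}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\half}{\tfrac12}

\title{Predicate Dependency Graphs that Guarantee Models of\\ Disjunctive Hybrid MKNF Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid MKNF knowledge bases join the rules of answer set programming to an ontology.
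A normal program always has a three-valued model, and its predicate dependency graph guarantees a two-valued model exactly when the graph has no odd cycle.
Both facts fail for disjunctive rules.
We determine what replaces them for finite ground knowledge bases whose ontology is consistent with the set of all atoms in the rules. This class includes disjunctive logic programs.
For the usual predicate dependency graph, which links predicates that share a head, we give a necessary and sufficient condition for the graph to guarantee a three-valued model, and another for a two-valued model. Both can be tested in linear time.
We also treat finer graphs that record entire heads.
Such a graph guarantees two-valued models if and only if it can be reduced to nothing by removing what we call signed sets, and this property is NP-complete.
A similar reduction guarantees three-valued models. It is also necessary, provided that the graph allows the heads of rules that are recursive through negation to be shortened.
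Finally, under either semantics, model existence is NP-hard on every graph that does not guarantee models.
\end{abstract}

\section{Introduction}

Motik and Rosati \cite{MR10} used Lifschitz's logic of minimal knowledge and negation as failure \cite{Lif91} to combine rules with ontologies, and Knorr et al.\ \cite{KAH11} gave the combination a three-valued semantics.
When the ontology is empty, the two-valued models are the answer sets of the rules, and the three-valued models are Przymusinski's partial stable models \cite{Prz91}.

For normal programs, the existence of models is well understood.
A three-valued model always exists \cite{Prz90}.
A two-valued model exists if no cycle of the dependency graph has an odd number of negative arcs \cite{Dung92,Fages94}.
Papadimitriou and Yannakakis \cite{PY97} showed that this condition cannot be weakened if the arguments of atoms are disregarded.

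Killen and You \cite{KY22} characterize the three-valued models of a disjunctive knowledge base through its \emph{head-cuts}, the normal programs that keep one head atom per rule.
Their aim is to carry the theory of normal knowledge bases over to disjunctive ones, and they begin to relate the consistency of a knowledge base to that of the normal knowledge bases it induces.
Their construction recognizes a model once it is given.
It does not say when there is one, and a disjunctive program may have no three-valued model at all \cite{Prz91}.
Some sufficient conditions are known \cite{Prz91,Tur94}, but we know of no exact counterpart of the odd-cycle theorem under either semantics.
We supply such counterparts for ontologies that are consistent with the atoms of the rules. To our knowledge, they are new even when the ontology is empty.

Section~\ref{sec-motivation} explains why the obvious liftings of the odd-cycle theorem fail and reviews earlier work.
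Section~\ref{sec-prelim} fixes notation.
Section~\ref{sec-main} proves the main result, Theorem~\ref{main}, for predicate dependency graphs that record entire heads.
The theorem is exact for two-valued models. For three-valued models it is exact under a restriction on disjunctive rules that are recursive through negation.
Corollary~\ref{usual} settles both semantics for the usual predicate dependency graph, with no restriction on the graph.
Section~\ref{sec-complexity} shows that model existence is NP-hard on every graph that does not guarantee models.
We close with a discussion in Section~\ref{sec-discussion}.

\section{Motivation}\label{sec-motivation}

A knowledge base is usually written once and then run on many sets of facts, so one would like to know in advance that it will have a model.
Top-down query answering relies on the same assurance.
The semantic form of this question, known as super-coherence, is $\Pi^P_3$-complete even for propositional disjunctive programs \cite{AFW14}.
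It is therefore natural to ask how much a dependency graph can certify.

There are two obvious ways to lift the odd-cycle theorem.
The first is to require that no head-cut has an odd cycle. This is unsound, even for three-valued models.

\begin{example}\label{square}
Consider the program
\[
x_0\lor x_2\leftarrow. \quad x_1\lor x_3\leftarrow. \quad
x_1\leftarrow \Not x_0. \quad x_2\leftarrow \Not x_1. \quad x_3\leftarrow \Not x_2. \quad x_0\leftarrow \Not x_3.
\]
Its only cycle is even, so each of its head-cuts has an answer set.
Yet it has no three-valued model.
An atom $x_i$ can be undefined only if $x_{i-1}$ is undefined (indices are taken modulo $4$). Since $x_0$ or $x_2$ is true, no atom is undefined.
Two false atoms can be neither adjacent nor opposite on the cycle, so at most one atom is false.
By symmetry, we may assume that $x_1$, $x_2$ and $x_3$ are true.
But $x_3$ has a reason to be true only if $x_2$ or $x_1$ is false.
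\end{example}

The second way is to shift all disjunctions \cite{BD94,DGM96}, which joins the predicates of a head by negative arcs.
This is sound, but it rejects even the positive rule $p(x)\lor p(y)\leftarrow e(x,y)$.

Two classical conditions are known to guarantee models.
Przymusinski \cite{Prz91} showed that locally stratified disjunctive programs have them.
Turner \cite{Tur94} proved the consistency of \emph{signed} disjunctive programs. In these, the atoms fall into two sides, only negation passes between the sides, every head lies within one side, and only one side has disjunctive heads.
Our existence argument (Lemma~\ref{extend}) builds on Turner's idea and on splitting \cite{LT94}. It allows a head to straddle sides and layers, and it allows undefined values.

The harder part is the converse.
A graph might guarantee models for some subtler reason, with the choice among head atoms varying from one rule instance to the next.
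Lemma~\ref{cut} rules this out for rules whose bodies are two-valued.
In the spirit of head-cuts, it shows that one choice can be fixed for all instances of a rule.

\section{Preliminaries}\label{sec-prelim}

We follow Killen and You \cite{KY22}, but omit the operator $\mathbf{K}$.
A \emph{rule} is an expression
\[
h_1\lor\dots\lor h_i\leftarrow p_1,\dots,p_j,\ \Not n_1,\dots,\Not n_k \qquad (i\ge 1)
\]
over ground atoms. Heads and bodies are treated as sets.
A rule is \emph{normal} if its head has one atom, and a \emph{fact} is a normal rule with an empty body.
A \emph{program} is a finite set of rules.
A \emph{knowledge base} $\KBB=(\OO,\PP)$ consists of an ontology $\OO$ and a program $\PP$.
We write $\KA(\KBB)$ for the set of atoms in $\PP$, and $\OB{S}$ for the first-order translation of $\OO$ together with the atoms in $S$.
Every predicate is assumed to have infinitely many ground atoms.

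A \emph{valuation} $v$ gives each atom one of the values $0$ (false), $\half$ (undefined) and $1$ (true).
It corresponds to the partition $(T,P)$ with $T=\{a\mid v(a)=1\}$ and $P=\{a\mid v(a)>0\}$.
Valuations are ordered pointwise.
The value of $\Not a$ is $1-v(a)$.
The value of a body is the minimum over its literals ($1$ if there are none), and the value of a head is the maximum over its atoms.
A rule is \emph{satisfied} if the value of its head is at least that of its body.
A valuation $v'$ \emph{satisfies the reduct at $v$} if it satisfies every rule when the literals $\Not a$ are evaluated by $v$.

A \emph{(three-valued) model} of a program is a valuation $v$ that satisfies it and such that no $v'<v$ satisfies the reduct at $v$. These are the partial stable models.
The two-valued models are the answer sets.
For two-valued $v$ it is enough to consider two-valued $v'$, since $\half$ can be rounded down.
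We use the fact that every normal program has a model, even if its bodies contain the constants $0$, $\half$ and $1$ \cite{Prz90}.

An MKNF interpretation is a pair $(M,N)$ of sets of first-order interpretations with $\emptyset\ne N\subseteq M$.
It induces the partition in which $T$ (resp.\ $P$) consists of the atoms of $\KA(\KBB)$ that hold throughout $M$ (resp.\ $N$).
It satisfies $\KBB$ if $\OO$ holds throughout $M$ and the induced valuation satisfies $\PP$.
It is an \emph{MKNF model} if, in addition, no strictly larger pair satisfies $\KBB$ when $\mathbf{not}$ is still evaluated by $(M,N)$ \cite{KAH11,KY22}. It is two-valued if $M=N$.

We call $\KBB$ \emph{conflict-free} if $\OB{\KA(\KBB)}$ is consistent.
This always holds for an empty ontology, or for an $\mathcal{EL}$ ontology without $\bot$.
If it fails, then adding the atoms of $\KA(\KBB)$ as facts leaves no model, so no guarantee can hold for all sets of facts.

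Let $\PP_\OO$ consist of the rules $a\leftarrow S$ where $a\in\KA(\KBB)$ and $S$ is a minimal subset of $\KA(\KBB)\setminus\{a\}$ with $\OB{S}\models a$.
These rules carry the dependencies that Kinahan et al.\ \cite{KKWY24} record in the dependency graph of an ontology.

\begin{proposition}\label{translate}
If $\KBB$ is conflict-free, then its MKNF models correspond one-to-one to the models of the program $\PP\cup\PP_\OO$, and two-valued models correspond to two-valued models.
\end{proposition}
\begin{proof}
A valuation satisfies $\PP_\OO$ exactly when $T$ and $P$ are closed under entailment with $\OO$ within $\KA(\KBB)$.
For such a valuation, call $(\{I\mid I\models\OB{T}\},\{I\mid I\models\OB{P}\})$ its \emph{canonical pair}.
This pair induces the valuation, and it is an MKNF interpretation because $\KBB$ is conflict-free.
Any pair that satisfies $\OO$ induces a closed valuation and is contained in the canonical pair of that valuation.
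Rules depend only on induced valuations, so every MKNF model is canonical.

A pair that satisfies $\OO$ and is strictly larger than the canonical pair of $v$ induces a closed $v'<v$.
Conversely, the canonical pair of a closed $v'<v$ is strictly larger than that of $v$.
The two minimality conditions therefore agree.
\end{proof}

A rule \emph{supports} an atom $a$ with $v(a)>0$ if $a$ is in its head, its other head atoms have values below $v(a)$, and its body has the value $v(a)$.

\begin{proposition}\label{support}
In a model of a program, every atom that is not false is supported by some rule.
\end{proposition}
\begin{proof}
Lower $v(a)$ by $\half$. The result violates the reduct of some rule.
The value of the body of that rule has not grown, so the value of its head has dropped.
Hence $a$ is in the head and the other head atoms are below $v(a)$.
Under $v$, the value of the body is above $v(a)-\half$ and at most $v(a)$.
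\end{proof}

\section{A Structural Characterization}\label{sec-main}

We begin with a kind of dependency graph that keeps the predicates of a head together.

\begin{definition}
A \emph{dependency graph} $G$ consists of a finite set $V$ of predicates and a finite set of \emph{nodes}.
A node $h=(H,\pos,\ngt)$ has a nonempty multiset $H$ over $V$, its \emph{head}, and two sets $\pos,\ngt\subseteq V$, whose union is its \emph{body}.

A rule \emph{fits} $h$ if its head arises by giving arguments to each occurrence in $H$, the predicates of its positive body lie in $\pos$, and those of its negative body lie in $\ngt$. Two occurrences in $H$ may yield the same atom.
A program \emph{conforms} to $G$ if each of its rules fits a node or is a fact over $V$.
A knowledge base conforms to $G$ if it is conflict-free and $\PP\cup\PP_\OO$ conforms to $G$.

We say that $G$ \emph{guarantees} three-valued (resp.\ two-valued) models if every knowledge base that conforms to it has one.
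\end{definition}

A non-ground knowledge base yields such a graph with one node for each rule, and with nodes $(\{p\},\pos,\emptyset)$ for the dependencies in its ontology.
By Proposition~\ref{translate}, it suffices to consider programs from now on.

Each node contributes a positive \emph{arc} from every predicate in $\pos$, and a negative arc from every predicate in $\ngt$, to every predicate in its head.
A walk is \emph{odd} if it traverses an odd number of negative arcs.
A \emph{component} is a strongly connected component, and it is \emph{terminal} if no arc leaves it.

\begin{definition}\label{removable}
Let $\emptyset\ne U\subseteq V$. A node \emph{touches} $U$ if its head or its body meets $U$.
We call $U$ \emph{signed} if it is the disjoint union of sets $U^+$ and $U^-$, possibly empty, such that every node that touches $U$ satisfies one of the following:
\begin{itemize}
\item[$(+)$] $H$ has at least one occurrence in $U^+$, $\ \pos\cap U\subseteq U^+$, and $\ngt\cap U\subseteq U^-$;
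\item[$(-)$] $H$ has exactly one occurrence in $U^-$, $\ \pos\cap U\subseteq U^-$, and $\ngt\cap U\subseteq U^+$.
\end{itemize}
We call $U$ \emph{normal} if every node that touches $U$ has exactly one head occurrence in $U$ and, in case $|H|\ge2$, a body disjoint from $U$.

The graph $G-U$ is obtained by deleting $U$ and all nodes that touch it.
We call $G$ \emph{2-reducible} if all its predicates can be deleted by repeatedly removing a signed set, and \emph{3-reducible} if normal sets may be removed as well.
\end{definition}

Intuitively, $U$ is a top layer that takes responsibility for every rule that mentions it.
Within a signed layer, only the side $U^+$ may face a choice among head atoms.

\begin{example}
Let $\OO=\{\mathit{lead}\sqsubseteq\mathit{busy}\}$ and take the rules
\begin{gather*}
\mathit{lead}(x)\lor\mathit{lead}(y)\leftarrow\mathit{team}(x,y). \qquad
\mathit{idle}(x)\leftarrow\mathit{staff}(x),\Not\mathit{busy}(x).\\
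\mathit{lead}(x)\leftarrow\mathit{deputy}(x,y),\Not\mathit{idle}(y).
\end{gather*}
These are neither normal nor stratified.
The sides $U^+=\{\mathit{lead},\mathit{busy}\}$ and $U^-=\{\mathit{idle}\}$ form a signed set whose removal deletes every node, so the graph is 2-reducible.

Now add $\mathit{idle}(x)\lor\mathit{idle}(y)\leftarrow\mathit{shift}(x,y)$.
Two staff members who share a team and a shift and deputize for each other reproduce Example~\ref{square}.
If we put a third atom $\mathit{overtime}(x)$ in the new head, then the graph is 2-reducible again, because $\{\mathit{overtime}\}$ can be removed first.
\end{example}

\begin{lemma}\label{extend}
If $U$ is signed or normal and $G-U$ guarantees three-valued models, then so does $G$.
If $U$ is signed and $G-U$ guarantees two-valued models, then so does $G$.
\end{lemma}
\begin{proof}
Let $\Pi$ conform to $G$, and let $\Pi_0$ consist of its rules with no head atom over $U$.
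Every node that touches $U$ has a head occurrence in $U$.
Hence $\Pi_0$ does not mention $U$ and conforms to $G-U$.
Fix a model $v_0$ of $\Pi_0$ on the atoms outside $U$, two-valued for the second claim.

We extend $v_0$ to a valuation $v$ that satisfies $\Pi$.
Any $v'\le v$ that satisfies the reduct at $v$ agrees with $v_0$ outside $U$, because $v_0$ is a model of $\Pi_0$.
So we only need minimality on the atoms over $U$.

Suppose that $U$ is normal.
In a disjunctive rule with a head atom $a$ over $U$, the valuation $v_0$ fixes the value $\beta$ of the body and the maximum $\gamma$ of the other head atoms.
The rule amounts to $a\leftarrow\beta$ if $\gamma<\beta$, and it imposes nothing otherwise.
What remains is a normal program with truth constants, and any of its models gives the required extension.

Suppose that $U$ is signed.
Classify the rules outside $\Pi_0$ as $(+)$ or $(-)$ according to a node that they fit, and classify facts by their side.
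Let $X$ and $Y$ range over valuations of the atoms of $\Pi$ over $U^+$ and $U^-$ respectively. For the second claim, restrict them to two-valued ones.

For fixed $X$, a $(-)$ rule has one head atom over $U^-$, and its body is monotone in $Y$.
The valuations $Y$ that satisfy all $(-)$ rules therefore include the all-true one and are closed under pointwise minimum.
Let $Y_X$ be the least of them.
Increasing $X$ can only raise the heads and lower the bodies of $(-)$ rules, so $X'\le X$ implies $Y_{X'}\ge Y_X$.

Choose $X$ minimal such that $(X,Y_X)$ satisfies all $(+)$ rules. This is possible because the all-true $X$ qualifies.
Let $v$ extend $v_0$ by $(X,Y_X)$, and suppose that $(X',Y')\le(X,Y_X)$ satisfies the reduct at $v$.
In a $(+)$ rule of the reduct, the atoms over $U^-$ are evaluated by $Y'$ in the head and by $Y_X$ under $\mathbf{not}$.
We have $Y_{X'}\ge Y_X\ge Y'$, so the rule stays satisfied if $Y_{X'}$ is used in both places.
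Hence $X'=X$ by the choice of $X$.
Then $(X,Y')$ satisfies the $(-)$ rules, and $Y'=Y_X$.
\end{proof}

For the converse, we need to move head atoms into bodies. We extend the language for this purpose only.
A \emph{guarded rule} is a rule together with a set of \emph{guards}, which are atoms written after the word $\mathbf{unless}$. Guards do not count towards the value of the body.
A \emph{guarded node} $(H,\pos,\ngt,\Gamma)$ allows its rules to have guards with predicates in $\Gamma$. Ordinary nodes have $\Gamma=\emptyset$.
A \emph{guarded program} over a graph is a finite set of guarded rules that fit its nodes, facts, and \emph{copy rules} $c\leftarrow q$, where $c$ and $q$ have the same predicate.

\begin{definition}
Let $Z\subseteq V$. A \emph{$Z$-solution} of a guarded program is a valuation that is two-valued on the atoms over $Z$ and has the following properties:
\begin{itemize}
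\item[(S1)] every rule whose guards are all false is satisfied;
\item[(S2)] every atom that is not false is supported by a rule with no true guard.
\end{itemize}
A graph is \emph{$Z$-safe} if every guarded program over it has a $Z$-solution.
\end{definition}

\begin{lemma}\label{safe}
Let $G$ be a dependency graph.
If $G$ guarantees two-valued models, then it is $V$-safe.
If $G$ guarantees three-valued models, then it is $Z$-safe, where $Z$ consists of the predicates that are not reachable from any closed walk with a negative arc.
\end{lemma}
\begin{proof}
We first show that a model $v$ of a conforming program is two-valued on $Z$.
Otherwise, choose a component $C\subseteq Z$ that has an undefined atom while no other component that reaches $C$ has one.
Make all undefined atoms over $C$ false.
If this lowers the head of a rule, then the head had the value $\half$, so the body was false or contained an undefined literal.
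Such a literal is over $C$, and it is positive because $C$ contains no negative arc.
The body is thus false after the change.
So the reduct is still satisfied, which contradicts minimality.

Now let $\Pi$ be a guarded program over $G$. It has no guards, but it may have copy rules.
Write $q\leadsto c$ if $c$ is reached from $q$ through zero or more copy rules.
A \emph{variant} of a rule replaces each head atom $q$ by some $\sigma(q)$ with $q\leadsto\sigma(q)$.
The variants of the rules other than copy rules form a program that conforms to $G$.
Let $v$ be a model of it, two-valued in the first case. We verify (S1) and (S2) for $\Pi$.

Every rule is a variant of itself, so for (S1) we need only consider a copy rule $c\leftarrow q$ with $v(q)>0$.
By Proposition~\ref{support}, some variant supports $q$.
Replacing $q$ by $c$ in its head gives another variant. That variant is satisfied, so $v(c)\ge v(q)$.

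For (S2), let $a$ be supported by the variant $\sigma$ of a rule $r$.
Since $r$ is satisfied, it has a head atom $q$ with $v(q)\ge v(a)$.
Every such $q$ has $v(\sigma(q))\ge v(a)$, and so $\sigma(q)=a$.
If $a$ is the only such atom, then $r$ supports $a$.
Otherwise, a nonempty chain of copy rules leads from such a $q$ to $a$.
Values do not decrease along the chain, so they all equal $v(a)$, and the last copy rule supports $a$.
\end{proof}

The next lemma is the core of the argument.
Given any part of a head, we can safely either use that part as a head of its own or turn it into guards.

\begin{lemma}\label{cut}
Let $G$ be a $Z$-safe graph with a guarded node $h=(H_1\uplus H_2,\pos,\ngt,\Gamma)$, where $H_1$ and $H_2$ are nonempty and $\pos\cup\ngt\subseteq Z$.
Let $\Gamma_1$ be the set of predicates in $H_1$, and put
\[
h_1=(H_1,\pos,\ngt,\Gamma),\qquad h_2=(H_2,\pos,\ngt,\Gamma\cup\Gamma_1).
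\]
Then at least one of the graphs $G+h_1$ and $G+h_2$ is $Z$-safe.
\end{lemma}
\begin{proof}
Suppose that $\Pi_i$ is a guarded program over $G+h_i$ with no $Z$-solution, for $i=1,2$.
Call a rule of $\Pi_i$ \emph{special} if it is not allowed over $G$, so that it fits $h_i$.
We build a guarded program $\Pi$ over $G$ from $\Pi_2$.

For each special rule $r$ of $\Pi_2$, let $Q_r$ be the set of its guards whose predicates lie outside $\Gamma$. Take a copy $\Pi_1^r$ of $\Pi_1$ on fresh atoms, and do the following.
\begin{enumerate}
\item Add the rules of $\Pi_1^r$ that are not special.
\item Replace $r$ by the rules $r\lor s$, one for each special rule $s$ of $\Pi_1^r$. The rule $r\lor s$ unites the heads, the bodies and the guards of $r$ and $s$, except that it omits the guards in $Q_r$. It fits $h$.
\item Add $c\leftarrow q$ whenever $q\in Q_r$ and $c$ is a head atom of a special rule of $\Pi_1^r$ with the same predicate as $q$.
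\end{enumerate}
Since $G$ is $Z$-safe, $\Pi$ has a $Z$-solution $v$.
The bodies of all special rules are two-valued under $v$.

We claim that $v$, restricted to the atoms of $\Pi_2$, satisfies (S2) for $\Pi_2$.
We only need to consider an atom $a$ of $\Pi_2$ for which (S2) in $\Pi$ is witnessed by a rule $r\lor s$.
Then $a$ and both bodies are true, no other head atom is true, and no guard of $r$ outside $Q_r$ is true.
Each $q\in Q_r$ has its predicate in $\Gamma_1$, so $s$ has a head atom $c$ with that predicate, and $v(q)\le v(c)<1$ by step~3.
Thus $r$ supports $a$ and has no true guard, which proves the claim.

Since $\Pi_2$ has no $Z$-solution, (S1) fails for one of its rules $r$, which must be special.
The guards of $r$ are false, its body is true, and none of its head atoms is true.
Consider $v$ on the atoms of $\Pi_1^r$.
If a special rule $s$ has false guards and a true body, then so does $r\lor s$, and hence a head atom of $s$ is true. This gives (S1) for $\Pi_1^r$.
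The rules of step~3 support no atom of $\Pi_1^r$, because the atoms in $Q_r$ are false.
If $r\lor s$ witnesses (S2) for an atom of $\Pi_1^r$, then so does $s$.
This gives (S2), so $\Pi_1$ has a $Z$-solution, a contradiction.
\end{proof}

Call a node $(H,\pos,\ngt)$ \emph{closed} if $(H',\pos,\ngt)$ is also a node for every nonempty $H'\subseteq H$, that is, if its head may be shortened.
Nodes with $|H|=1$ are closed.

\begin{definition}
A \emph{shift} of $G$ selects a nonempty multiset $K(h)\subseteq H$ for each node $h=(H,\pos,\ngt)$.
Its \emph{shifted graph} is the directed graph on $V$ with the following arcs into each predicate of each $K(h)$: positive arcs from $\pos$, negative arcs from $\ngt$, and \emph{guard arcs} from the predicates of $H-K(h)$.
Guard arcs count as negative.
\end{definition}

A shift generalizes a head-cut. It is chosen once for all instances of a node, and it may keep several head atoms.
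A \emph{signing} of a component $C$ divides it into sides $C^+$ and $C^-$, possibly empty, such that an arc within $C$ is negative exactly when it joins different sides.

\begin{lemma}\label{components}
Let $G$ be a $Z$-safe dependency graph in which every node is closed or has its body within $Z$.
Then $G$ has a shift that keeps the whole head of every closed node and such that each component $C$ of the shifted graph satisfies one of the following:
\begin{itemize}
\item[(A)] $C$ has a signing for which no $K(h)$ has two occurrences in $C^-$;
\item[(B)] $C\cap Z=\emptyset$, no guard arc lies within $C$, and no $K(h)$ has two occurrences in $C$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the finitely many guarded nodes $(H',\pos,\ngt,\Gamma)$ where $(H,\pos,\ngt)$ is a node of $G$, $\emptyset\neq H'\subseteq H$ and $\Gamma\subseteq V$.
Let $G^*\supseteq G$ be a maximal $Z$-safe set of these.

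For a closed node $h$, put $K(h)=H$.
For any other node, let $K(h)$ be a minimal nonempty $K\subseteq H$ such that $G^*$ contains $(K,\pos,\ngt,\Gamma_K)$, where $\Gamma_K$ is the set of predicates in $H-K$. The choice $K=H$ qualifies, so $K(h)$ exists.
Suppose that $K(h)=H_1\uplus H_2$ with both parts nonempty, and apply Lemma~\ref{cut} to $G^*$.
The node $h_2$ is not in $G^*$, by the minimality of $K(h)$.
By the maximality of $G^*$, the graph $G^*+h_2$ is not $Z$-safe, and so $h_1$ is in $G^*$.
Thus, for every node $h$ of $G$,
\begin{equation}\label{hereditary}
(H',\pos,\ngt,\Gamma_{K(h)})\in G^*\quad\text{for all nonempty } H'\subseteq K(h).
\end{equation}

Given a nonempty walk in the shifted graph and atoms $a$ and $b$ over its first and last predicates, we build a \emph{wire} from $a$ to $b$.
We place a fresh atom at each inner position.
For each arc, from the atom $x$ to the atom $y$, we take the rule $y\leftarrow x$, $\ y\leftarrow\Not x$ or $y\leftarrow\unless x$, according to the kind of arc.
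By (\ref{hereditary}), these rules are allowed over $G^*$.
The inner atoms will occur in no other rules. Induction along the wire gives two properties of any $Z$-solution.
\begin{itemize}
\item[(i)] Suppose that $a$ is two-valued and the walk is odd. If $a$ is false, then the last rule forces $b$ to be true. If $a$ is true, then the last rule cannot witness (S2) for $b$.
\item[(ii)] If $b$ is undefined and the last rule supports it, then all atoms of the wire are undefined and the walk has no guard arc. The reason is that a rule $y\leftarrow\unless x$ has a true body, and so cannot support an undefined atom.
\end{itemize}

Wire an atom $a$ to itself along an odd closed walk. This program has a $Z$-solution.
By (i), the atom $a$ is undefined in it.
By (ii), we conclude that \emph{every odd closed walk avoids $Z$ and has no guard arc}.

Next, \emph{there are no predicates $p_0,\dots,p_3$ with an odd walk from each $p_i$ to $p_{i+1}$ such that $\{p_0,p_2\}\subseteq K(h)$ and $\{p_1,p_3\}\subseteq K(h')$ as multisets}. Here indices are taken modulo $4$, and $h=h'$ is allowed.
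Otherwise, take distinct atoms $x_i$ over $p_i$, the rules $x_0\lor x_2\leftarrow$ and $x_1\lor x_3\leftarrow$, and an odd wire from each $x_i$ to $x_{i+1}$.
By (\ref{hereditary}), this program has a $Z$-solution.
By (ii), either all four atoms are undefined or none is, and $x_0\lor x_2\leftarrow$ excludes the former.
By (i), the rest of the argument of Example~\ref{square} applies and gives a contradiction.

Now let $C$ be a component.
If $C$ has no odd closed walk, then the parity of walks from a fixed vertex defines a signing.
Walks between opposite sides are odd, so at most one side contains two occurrences from a single $K(h)$.
Naming the sides accordingly gives (A).

If $C$ has an odd closed walk, then any two of its vertices, equal or not, are joined by an odd walk, and each of its arcs lies on an odd closed walk.
The two italicized statements then give (B).
\end{proof}

To state the theorem, we say what it means for a rule to be recursive through negation.
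Add arcs in both directions between predicates that share a head, and call the components of the resulting graph \emph{blocks}.
A node is \emph{entangled} if the block of its head contains a closed walk with a negative arc from which a predicate of its body is reachable.
Both the walk and the reachability refer to the original arcs of $G$.

\begin{theorem}\label{main}
Let $G$ be a dependency graph.
\begin{enumerate}
\item $G$ guarantees two-valued MKNF models if and only if it is 2-reducible.
\item If $G$ is 3-reducible, then it guarantees three-valued MKNF models. The converse holds if every entangled node of $G$ is closed.
\end{enumerate}
The same statements hold for the answer sets and partial stable models of disjunctive programs.
\end{theorem}
\begin{proof}
($\Leftarrow$) Apply Lemma~\ref{extend} along the reduction, starting from the empty graph.

($\Rightarrow$) We use induction on $|V|$.
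Every graph $G-U$ inherits the guarantee from $G$.
It also inherits the condition on entangled nodes, because a surviving closed node stays closed and no node becomes entangled.
So for $V\neq\emptyset$ it suffices to find one set $U$ that is signed or, in part~2, normal.

Let $W$ be a block that no arc leaves.
Let $G'$ be the graph on $W$ that keeps the nodes with heads in $W$ and intersects their bodies with $W$.
Programs that conform to $G'$ conform to $G$.
Every node of $G$ that touches $W$ has its head in $W$, so a signed or normal set of $G'$ is one of $G$.

By Lemma~\ref{safe}, $G'$ is $Z$-safe. In part~1 we have $Z=W$. In part~2, the set $Z$ contains the body in $G'$ of every node that is not entangled.
Lemma~\ref{components} therefore applies to $G'$. Let $U$ be a terminal component of the shifted graph.

Let $h=(H,\pos,\ngt)$ be a node of $G'$ that touches $U$.
If its body or $H-K(h)$ meets $U$, then all of $K(h)$ lies in $U$, since no arc leaves $U$.
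In every case, then, $K(h)$ meets $U$.

Suppose that (A) holds.
If $K(h)$ meets $U^+$, then the signs of the arcs into that predicate give $(+)$.
Otherwise, $K(h)$ has exactly one occurrence in $U$, and it lies in $U^-$.
The occurrences of $H-K(h)$ in $U$ have guard arcs to it, so they lie in $U^+$.
The signs of the other arcs into it give $(-)$. Thus $U$ is signed.

Suppose that (B) holds, which can happen only in part~2.
Then $K(h)$ has exactly one occurrence in $U$, and $H-K(h)$ has none.
If the body of $h$ meets $U$, then it does not lie within $Z$, so $h$ is closed and $K(h)=H$.
All of $K(h)$ lies in $U$ in this case, so $|H|=1$. Thus $U$ is normal.
\end{proof}

The condition on entangled nodes cannot simply be dropped from part~2.

\begin{example}\label{gap}
Let $G$ have the single node $(\{p,q\},\emptyset,\{p,q\})$, which is entangled and not closed.
No set is signed or normal. Nevertheless, $G$ guarantees three-valued models.
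Make the atoms over $q$ true if they are facts and false otherwise, and take a model of the normal program that remains.
\end{example}

No such exception arises for the kind of graph that is normally used in answer set programming.
A \emph{usual graph} has positive and negative arcs between predicates, and undirected \emph{links}, which may be loops.
A conflict-free knowledge base conforms to it if every rule of $\PP\cup\PP_\OO$ meets two conditions. Each body predicate has an arc of the appropriate sign to each head predicate, and the predicates of any two distinct head atoms are linked.
Components are formed from the arcs alone.

\begin{corollary}\label{usual}
Call a component $C$ of a usual graph \emph{one-sided} if it has a signing with no link inside $C^-$.
\begin{enumerate}
\item The graph guarantees three-valued MKNF models if and only if every component with a link inside it is one-sided.
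\item The graph guarantees two-valued MKNF models if and only if every component is one-sided.
\end{enumerate}
Both conditions can be tested in linear time.
\end{corollary}
\begin{proof}
($\Rightarrow$) Form a dependency graph with a node $(\{q\},\{p\},\emptyset)$ or $(\{q\},\emptyset,\{p\})$ for each arc from $p$ to $q$, a node $(\{p,q\},\emptyset,\emptyset)$ for each link, and a node $(\{p\},\emptyset,\emptyset)$ for each predicate.
Its programs conform to the usual graph, and all its nodes are closed.
Lemmas~\ref{safe} and~\ref{components} apply, and the shifted graph has exactly the given arcs.
Case (A) says that a component is one-sided.
Case (B) implies that it contains no link, and this case is impossible when $Z=V$.

($\Leftarrow$) Given a conforming program, form a node from each of its rules.
Remove the components of the usual graph one at a time, always choosing a component $U$ that is terminal among those left.
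If the body of a remaining node meets $U$, then its whole head lies in $U$.
If $U$ is one-sided, then a node that touches $U$ satisfies $(+)$ when its head meets $U^+$, and $(-)$ otherwise.
If $U$ contains no link, then it is normal.
Theorem~\ref{main} gives a model.

A component has at most one signing, up to exchanging the sides, and one traversal finds it.
\end{proof}

In a usual graph, therefore, Example~\ref{square} is the only obstruction to three-valued models, up to replacing its negative arcs by odd walks.
That example and the odd cycle are the only obstructions to two-valued models.

Theorem~\ref{main} also shows that a guarantee of two-valued models is always explained by one generalized head-cut, chosen independently of the data.

\begin{corollary}
If $G$ guarantees two-valued models, then it has a shift with the following property.
For every conforming program, moving the unselected head atoms into the bodies under $\mathbf{not}$ yields a program that has an answer set, and each such answer set is one of the original program.
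\end{corollary}
\begin{proof}
Fix a 2-reduction. For a node that is removed with $U$, select its occurrences in $U^+$ if it satisfies $(+)$, and otherwise its occurrence in $U^-$.
The unselected predicates lie on the opposite side or outside $U$.
So the same sets reduce the graph of the shifted programs, and these programs have answer sets.
An answer set $v$ of a shifted program satisfies the original program.
It is also minimal, because any $v'\le v$ that satisfies the original reduct at $v$ satisfies the shifted one.
\end{proof}

\section{Relationship with Tractable Reasoning}\label{sec-complexity}

Recording entire heads certifies more knowledge bases than Corollary~\ref{usual} does, but it makes the test harder.
The test is run only once, on the predicates.

\begin{theorem}
Deciding whether a dependency graph guarantees two-valued models is NP-complete.
The same holds for three-valued models on graphs whose entangled nodes are closed.
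\end{theorem}
\begin{proof}
By Theorem~\ref{main}, a reduction of the graph is a certificate.

For hardness, take a propositional formula in conjunctive normal form with nonempty clauses.
For each variable $x$, introduce predicates $x$ and $\bar x$ with nodes $(\{x\},\emptyset,\{\bar x\})$ and $(\{\bar x\},\emptyset,\{x\})$.
For each clause, introduce a node with an empty body whose head contains each literal of the clause twice.
These nodes are not entangled.

If the formula is satisfiable, then $V$ is a signed set, with the true literals as $U^+$.
Conversely, take a 3-reduction.
Each removed set contains both or neither of $x$ and $\bar x$, and a signed set puts them on opposite sides.
A clause node has an even number of occurrences in every set, so it can be removed only under $(+)$.
Making all literals in the sets $U^+$ true therefore satisfies every clause.
\end{proof}

One might hope that a graph without a guarantee still allows an efficient test for the existence of a model.
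This never happens unless $\mathrm{P}=\mathrm{NP}$. The next result needs no condition on entangled nodes.

\begin{theorem}\label{hard}
Fix either semantics. If a dependency graph $G$ does not guarantee models, then it is NP-hard to decide whether a program that conforms to $G$ has a model.
\end{theorem}
\begin{proof}
Call a predicate $p$ \emph{critical} if some conforming program $\Pi_p$ has no model but acquires one when a fact $a_p$ over $p$ is added.

Take a conforming program without a model.
Add its atoms over non-critical predicates as facts, one at a time. It still has no model.
Delete every other rule that has one of these atoms in its head, which does not change the models.
In the resulting program $\Pi$, the heads of all disjunctive rules are over critical predicates.

Suppose first that $\Pi$ is normal.
Then the semantics is two-valued, and $\Pi$ has an odd cycle \cite{Dung92,Fages94}, through a predicate $p$ say.
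Given a directed graph, take an atom $a_u$ over $p$ for each vertex $u$.
For each edge $(u,w)$, add a wire from $a_w$ to $a_u$ along this cycle.
The program conforms to $G$ and has no cycle of positive dependencies among its atoms. So its answer sets are the two-valued valuations that satisfy it and support every true atom \cite{Fages94}.
In these, $a_u$ is true exactly when $a_w$ is false for some edge $(u,w)$.
An answer set thus exists if and only if the graph has a kernel, which is NP-complete to decide \cite{Chv73}.

Otherwise, some node has two head occurrences $p$ and $q$ of critical predicates, possibly equal.
We reduce from satisfiability of formulas in which every clause is entirely positive or entirely negative, which is NP-complete \cite{Gold78}.
For each positive (resp.\ negative) clause $C$, take a fresh copy of $\Pi_p$ (resp.\ $\Pi_q$), and let $a_C$ be its distinguished atom.
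For each variable $x$, take fresh atoms $p_x$ and $q_x$, and a set $E_x$ of fresh atoms for the remaining occurrences of the head.
Add the rules
\[
a\lor b\lor\textstyle\bigvee E_x\leftarrow
\qquad\text{for } a\in\{p_x\}\cup\{a_C\mid x\in C\} \text{ and } b\in\{q_x\}\cup\{a_C\mid \neg x\in C\}.
\]

Given a satisfying assignment, let $p_x$ have the value of $x$, let $q_x$ have the opposite value, and make $E_x$ false.
On each copy, use a model of that copy with the fact $a_C$ added.
All rules are satisfied.
In a valuation below this one that satisfies the reduct, the new rules force every $a_C$, and each true $p_x$ or $q_x$, to stay true.
Then no copy can be lowered, so we have a model.

Conversely, take a model.
Each $a_C$ is the only true head atom of some new rule.
Otherwise the new rules would stay satisfied however the copy for $C$ is lowered, and that copy would have a model on its own.
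In particular, all atoms $a_C$ are true.

For a positive clause $C$, this rule must then be $a_C\lor q_x\lor\bigvee E_x\leftarrow$ for some $x\in C$.
The rule $p_x\lor q_x\lor\bigvee E_x\leftarrow$ now makes $p_x$ true.
For a negative clause $C$, it must be $p_x\lor a_C\lor\bigvee E_x\leftarrow$ for some $\neg x\in C$, so $p_x$ is not true.
Making $x$ true exactly when $p_x$ is true satisfies the formula.
\end{proof}

So, unless $\mathrm{P}=\mathrm{NP}$, the graphs that guarantee models are exactly those on which model existence can be decided in polynomial time.

\section{Discussion}\label{sec-discussion}

We have extended the odd-cycle theorem to disjunctive programs and to conflict-free hybrid MKNF knowledge bases.
For the usual predicate dependency graph, the answer is complete under both semantics.
A component may combine disjunction with recursion through negation, as long as it has a signing in which only one side must choose among head atoms.
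Undefined values rescue exactly those further components that contain no link.

For graphs that record entire heads, the two-valued answer is complete, but the three-valued answer is not.
When a disjunctive rule is recursive through negation and its head cannot be shortened, its body may be undefined and Lemma~\ref{cut} does not apply.
Example~\ref{gap} shows that some graphs then guarantee models without being 3-reducible. We have not characterized these graphs, although Theorem~\ref{hard} still applies to all the others.

Two refinements also remain open.
Our graphs do not bound the number of atoms in a body, and Lemma~\ref{cut} uses this freedom. Fixing the number of body atoms, as Papadimitriou and Yannakakis \cite{PY97} do, may certify more disjunctive programs.
Our graphs also live on predicates, so each obstruction can use as many atoms as it needs. A graph on ground atoms would not allow this, and it calls for a separate analysis.

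\begin{thebibliography}{99}
\bibitem{AFW14} M.~Alviano, W.~Faber and S.~Woltran (2014): Complexity of super-coherence problems in ASP. \emph{Theory and Practice of Logic Programming} 14(3).
\bibitem{BD94} R.~Ben-Eliyahu and R.~Dechter (1994): Propositional semantics for disjunctive logic programs. \emph{Annals of Mathematics and Artificial Intelligence} 12.
\bibitem{Chv73} V.~Chv\'atal (1973): On the computational complexity of finding a kernel. Report CRM-300, Universit\'e de Montr\'eal.
\bibitem{DGM96} J.~Dix, G.~Gottlob and V.~W. Marek (1996): Reducing disjunctive to non-disjunctive semantics by shift-operations. \emph{Fundamenta Informaticae} 28.
\bibitem{Dung92} P.~M. Dung (1992): On the relations between stable and well-founded semantics of logic programs. \emph{Theoretical Computer Science} 105(1).
\bibitem{Fages94} F.~Fages (1994): Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science} 1.
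\bibitem{Gold78} E.~M. Gold (1978): Complexity of automaton identification from given data. \emph{Information and Control} 37(3).
\bibitem{KY22} S.~Killen and J.-H. You (2022): A fixpoint characterization of three-valued disjunctive hybrid MKNF knowledge bases. In \emph{Proc.\ ICLP 2022}. arXiv:2208.03087.
\bibitem{KKWY24} R.~Kinahan, S.~Killen, K.~Wan and J.-H. You (2024): On the foundations of conflict-driven solving for hybrid MKNF knowledge bases. arXiv:2408.09626.
\bibitem{KAH11} M.~Knorr, J.~J. Alferes and P.~Hitzler (2011): Local closed world reasoning with description logics under the well-founded semantics. \emph{Artificial Intelligence} 175(9--10).
\bibitem{Lif91} V.~Lifschitz (1991): Nonmonotonic databases and epistemic queries. In \emph{Proc.\ IJCAI 1991}.
\bibitem{LT94} V.~Lifschitz and H.~Turner (1994): Splitting a logic program. In \emph{Proc.\ ICLP 1994}.
\bibitem{MR10} B.~Motik and R.~Rosati (2010): Reconciling description logics and rules. \emph{Journal of the ACM} 57(5).
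\bibitem{PY97} C.~H. Papadimitriou and M.~Yannakakis (1997): Tie-breaking semantics and structural totality. \emph{Journal of Computer and System Sciences} 54(1).
\bibitem{Prz90} T.~C. Przymusinski (1990): The well-founded semantics coincides with the three-valued stable semantics. \emph{Fundamenta Informaticae} 13(4).
\bibitem{Prz91} T.~C. Przymusinski (1991): Stable semantics for disjunctive programs. \emph{New Generation Computing} 9.
\bibitem{Tur94} H.~Turner (1994): Signed logic programs. In \emph{Proc.\ ILPS 1994}.
\end{thebibliography}

\end{document}
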